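\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\calK}{{\cal K}}
\newcommand{\calW}{{\cal W}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calZ}{{\cal Z}}

\begin{document}

\title{A Short Proof of the Generalized Kraft Inequality\\
for Information Lossless Finite-State Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Merhav's generalized Kraft inequality,
which states that the Kraft matrix of an information lossless finite-state
encoder has spectral radius at most one. When each output bit is given a weight
$t<1/2$, the iterated eigenvalue equation becomes a sub-sum of one fixed,
absolutely convergent series, and the theorem follows on letting $t$ tend to
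$1/2$. The proof uses no Perron--Frobenius theory, no bound on the codeword
lengths, and no estimate of the growth of Kraft sums. The same series gives a
proof, in a few lines, of Merhav's uniform bound for irreducible information
lossless encoders. It also yields both results when the encoder and the decoder
share side information.
\end{abstract}

\section{Introduction}

The codeword lengths $l_1,l_2,\ldots$ of a uniquely decodable binary code satisfy
$\sum_i2^{-l_i}\le1$. Kraft \cite{Kraft49} showed this for prefix codes, and
McMillan \cite{McMillan56} proved it in general by means of a generating function.
The proof found in most textbooks is a later one, due to Karush \cite{Karush61}.
It shows that the $n$-th power of the Kraft sum grows at most linearly in $n$.

For encoders with memory, the role of unique decodability is played by information
losslessness. Ziv and Lempel \cite[Lemma 2]{ZL78} bounded the Kraft sums of an
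information lossless (IL) finite-state (FS) encoder by a quantity that grows with
the block length. Merhav \cite{Merhav26} recently obtained a single-letter
generalized Kraft inequality (GKI): the spectral radius of the {\em Kraft matrix}
of an IL FS encoder is at most one. For irreducible IL encoders, he deduced that the
Kraft sums are bounded uniformly in the block length, a fact that he later applied
to variable-to-variable codes \cite{Merhav26b}. A closely related spectral
condition, for codes on constrained sources, had been found by Dalai and Leonardi
\cite[Theorems 2 and 3]{DL08}. The case of one output letter per transition is
familiar from the theory of unambiguous automata; see, e.g.,
\cite[Section 4]{Carton20}. The proofs in \cite{Merhav26} and \cite{DL08} have the
same two parts. Karush's count gives a linear upper bound on the powers of the
matrix, and the Perron--Frobenius theorem gives an exponential lower bound if the
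spectral radius exceeds one.

In this paper, we prove the GKI for every IL FS encoder, reducible or not, by one
inequality and a passage to the limit in a polynomial. We weight each output bit
by $t<1/2$ instead of $1/2$. The set of {\em all} binary strings then has finite
total weight, so there is no need to know which outputs can occur or how long
they are. It is enough that no pair of an output and a final state occurs twice,
and this is the definition of an IL encoder.

The weight $t$ is a classical device. It is the variable of McMillan's generating
function, and the weighted matrix goes back to Shannon's formula for the capacity
of a noiseless channel \cite[Theorem 1]{Shannon48}, whose connection with spectral
Kraft conditions is pointed out in \cite[Remark 5]{DL08}. Our contribution is to
apply this device directly to the eigenvalue equation, so that neither a capacity
formula nor any theory of non-negative matrices is needed. None of our proofs
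relies on a cited result.

The paper is organized as follows. Section \ref{nsb} describes the model and
recalls the earlier argument. Section \ref{bgki} contains the proof of the GKI and
compares it with that argument. Section \ref{irred} treats irreducible encoders,
and Section \ref{si} treats side information (SI).

\section{Notation, Model and Background}
\label{nsb}

We keep the notation of \cite{Merhav26}. Let $\calX$ be a finite source alphabet,
and write $x^n=(x_1,\ldots,x_n)$ for a member of $\calX^n$. The set of finite
binary strings, including the empty one, is $\{0,1\}^*$, and $L(y)$ is the length
of $y\in\{0,1\}^*$. For $0<t<1/2$,
\begin{equation}
\label{series}
\sum_{y\in\{0,1\}^*}t^{L(y)}=\sum_{l\ge0}(2t)^l=\frac{1}{1-2t}.
\end{equation}

An FS encoder consists of a set $\calZ$ of $s<\infty$ states, an output function
$f:\calZ\times\calX\to\{0,1\}^*$, and a next-state function
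$g:\calZ\times\calX\to\calZ$. On reading $x$ in state $z$, it emits $f(z,x)$,
which may be empty, and moves to $g(z,x)$. When it reads $x^n$ starting from $z$,
the concatenation of its outputs is denoted by $f(z,x^n)$ and its final state by
$g(z,x^n)$. The encoder is {\em IL} if, for every $z\in\calZ$ and every $n\ge1$,
\begin{equation}
\label{IL}
x^n\longmapsto\bigl(f(z,x^n),\,g(z,x^n)\bigr)\quad\mbox{is one-to-one on }\calX^n.
\end{equation}
Only inputs of equal length are compared in (\ref{IL}), so our results hold all
the more if inputs of different lengths must also be distinguishable. The Kraft
matrix is the $s\times s$ matrix with entries
\begin{equation}
\label{Kdef}
K_{zz'}=\sum_{\{x:\ g(z,x)=z'\}}2^{-L[f(z,x)]},
\end{equation}
and its spectral radius $\rho(K)$ is the largest modulus of a complex eigenvalue.
We write $K_t$ for the matrix obtained by replacing $2^{-L[f(z,x)]}$ with
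$t^{L[f(z,x)]}$ in (\ref{Kdef}), so that $K=K_{1/2}$.

For comparison, we recall how $\rho(K)\le1$ is proved in \cite{Merhav26}. Let
$L_{\max}=\max_{z,x}L[f(z,x)]$.
\begin{enumerate}
\item The entries of $K^n$ are expanded as sums over inputs. These are sorted by
output length, up to the cutoff $nL_{\max}$, which bounds the row sums by
$s(1+nL_{\max})$.
\item The Perron--Frobenius theorem for general non-negative matrices
\cite[Theorem 8.3.1]{HJ85} supplies a non-negative eigenvector with eigenvalue
$\rho(K)$.
\item Comparing this eigenvector with the all-one vector shows that some row sum
is at least a positive constant times $\rho(K)^n$. If $\rho(K)>1$, this eventually
exceeds the linear bound.
\end{enumerate}

\section{Proof of the Basic Generalized Kraft Inequality}
\label{bgki}

The following is the main theorem of \cite{Merhav26}.

\begin{theorem}[{\cite[Theorem 1]{Merhav26}}]
\label{thm1}
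The Kraft matrix of every IL FS encoder satisfies $\rho(K)\le1$.
\end{theorem}

\begin{proof}
Let $0<t<1/2$, and let $K_tv=\lambda v$ with $0\ne v\in\mathbb{C}^s$. This means
that $\lambda v_z=\sum_xt^{L[f(z,x)]}v_{g(z,x)}$ for all $z$. Substituting this
equation into itself repeatedly, we get, for all $z$ and $n$,
\begin{equation}
\label{main}
|\lambda^nv_z|
=\Bigl|\sum_{x^n\in\calX^n}t^{L[f(z,x^n)]}\,v_{g(z,x^n)}\Bigr|
\le\sum_{y\in\{0,1\}^*}\ \sum_{z'\in\calZ}t^{L(y)}\,|v_{z'}|
=\frac{\sum_{z'}|v_{z'}|}{1-2t},
\end{equation}
because, by (\ref{IL}), each pair $(y,z')$ comes from at most one $x^n$. The
right-hand side does not depend on $n$, and some $v_z$ is non-zero, so
$|\lambda|\le1$.

Thus all eigenvalues $\lambda_1,\ldots,\lambda_s$ of $K_t$ lie in the closed unit
disc, and for $|\mu|>1$ we have
$|\det(\mu I-K_t)|=\prod_i|\mu-\lambda_i|\ge(|\mu|-1)^s$. The determinant is a
polynomial in $t$, so letting $t\uparrow1/2$ gives $\det(\mu I-K)\ne0$.
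\end{proof}

Two comments relate this proof to the earlier one.
\begin{enumerate}
\item Any complex eigenvector will do in (\ref{main}). This removes steps 2 and 3
above, and with them the only non-elementary theorem in the earlier proof.
\item The bound in (\ref{main}) is the same for every $n$. This removes the cutoff
and the growth estimate of step 1, and $L_{\max}$ never enters. They are replaced
by the series (\ref{series}) and the last two sentences of the proof.
\end{enumerate}
One can also avoid the Perron--Frobenius theorem by combining step 1 with the norm
bound $\rho(K)^n\le\|K^n\|$, a route that is implicit in the treatment of SI in
\cite[Section 6]{Merhav26}. Relative to that variant, the saving is smaller, and is
the one described in the second comment.

The next example shows why we do not take $t=1/2$ from the start: the powers of $K$
itself may be unbounded.

\begin{example}
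\label{xmp1}
Let $\calX=\{0,1,2,3\}$ and $\calZ=\{\mathrm{A},\mathrm{B}\}$. In state A, the
inputs 0 and 1 produce the outputs 0 and 1 and keep the state, while the inputs 2
and 3 produce 00 and 01 and lead to B. In state B, each input produces its two-bit
binary expansion and keeps the state. If $x^n$ produces $y$, then exactly the first
$2n-L(y)$ symbols were encoded by one bit each. Given $n$ and the initial state,
$y$ can therefore be parsed and decoded, and (\ref{IL}) holds. Here
\[
K_t=\begin{pmatrix}2t&2t^2\\0&4t^2\end{pmatrix},
\qquad
K^n=\begin{pmatrix}1&n/2\\0&1\end{pmatrix}.
\]
Linear growth does occur at $t=1/2$, and it disappears for every $0<t<1/2$.
\end{example}

\section{Irreducible Encoders}
\label{irred}

An encoder is {\em irreducible} if each state can be reached from each other state
by some input string. The uniform bound for such encoders,
\cite[Theorem 2]{Merhav26}, is proved there from Theorem \ref{thm1} by a second use
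of Perron--Frobenius theory, an estimate of the ratios between the components of a
positive eigenvector, and a rescaling in the case $\rho(K)<1$. We obtain it
directly from (\ref{series}) by closing paths into loops. The idea that the loops
at a state behave like a uniquely decodable code is standard for unambiguous
automata \cite{BPR10}, and (\ref{loop}) below is, in essence, McMillan's inequality
for that code.

\begin{theorem}
\label{thm2}
For every IL FS encoder, every state $z$ and every $n\ge1$,
\begin{equation}
\label{loop}
[K^n]_{zz}\le1.
\end{equation}
If the encoder is also irreducible, then for all states $z,z'$ and every $n\ge1$,
\begin{equation}
\label{uniform}
[K^n]_{zz'}=\sum_{\{x^n:\ g(z,x^n)=z'\}}2^{-L[f(z,x^n)]}\le2^{(s-1)L_{\max}}.
\end{equation}
\end{theorem}

\begin{proof}
Let $0<t<1/2$. By matrix multiplication, (\ref{IL}) and (\ref{series}),
\begin{equation}
\label{powers}
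[K_t^n]_{zz'}=\sum_{\{x^n:\ g(z,x^n)=z'\}}t^{L[f(z,x^n)]}\le\frac1{1-2t},
\end{equation}
where the equality holds for $t=1/2$ as well. All entries are non-negative, so
$([K_t^n]_{zz})^m\le[K_t^{nm}]_{zz}\le1/(1-2t)$ for every $m\ge1$. Hence
$[K_t^n]_{zz}\le1$, and letting $t\uparrow1/2$ gives (\ref{loop}).

In the irreducible case, a shortest input leading from $z'$ back to $z$ repeats no
state, so its length $k$ satisfies $0\le k\le s-1$. It produces at most
$(s-1)L_{\max}$ bits, and therefore
\begin{equation}
\label{close}
[K^n]_{zz'}\,2^{-(s-1)L_{\max}}\le[K^n]_{zz'}\,[K^k]_{z'z}\le[K^{n+k}]_{zz}\le1.
\end{equation}
This is (\ref{uniform}).
\end{proof}

Summing (\ref{uniform}) over $z'$, and then over $z$, gives the other two bounds of
\cite[Theorem 2]{Merhav26}, namely $s\cdot2^{(s-1)L_{\max}}$ and
$s^2\cdot2^{(s-1)L_{\max}}$. Example \ref{xmp1} shows that irreducibility cannot be
dropped from (\ref{uniform}).

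\section{Encoders with Side Information}
\label{si}

Now let $f$ and $g$ depend also on an SI symbol $w$ from a finite alphabet $\calW$,
and let $L_{\max}=\max_{z,x,w}L[f(z,x,w)]$. The encoder is {\em IL with SI} if, for
all $z$, $n$ and $w^n$, the concatenated output $f(z,x^n,w^n)$ and the final state
$g(z,x^n,w^n)$ together determine $x^n$. We call it {\em irreducible} if each state
can be reached from each other state by some choice of source and SI strings.

Each $w$ has a Kraft matrix $K(w)$, defined as in (\ref{Kdef}). Put
$K(w^n)=K(w_1)\cdots K(w_n)$. The joint spectral radius \cite{RS60} of
$\calK=\{K(w):w\in\calW\}$ is
\[
\rho_{\mathrm{JSR}}(\calK)=\lim_{n\to\infty}\max_{w^n}\|K(w^n)\|^{1/n},
\]
where we may take the norm to be the largest absolute row sum. The first assertion
below is \cite[Theorem 3]{Merhav26}. The second, which is not stated there, extends
(\ref{uniform}) to this setting.

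\begin{theorem}
\label{thm3}
Every FS encoder that is IL with SI satisfies $\rho_{\mathrm{JSR}}(\calK)\le1$. If
it is also irreducible, then $[K(w^n)]_{zz'}\le2^{(s-1)L_{\max}}$ for all $n\ge1$,
all $w^n\in\calW^n$ and all states $z,z'$.
\end{theorem}

\begin{proof}
Let $0<t<1/2$, and define $K_t(w^n)$ with the weight $t$ in place of $1/2$. As in
(\ref{powers}),
\begin{equation}
\label{sipowers}
[K_t(w^n)]_{zz'}=\sum_{\{x^n:\ g(z,x^n,w^n)=z'\}}t^{L[f(z,x^n,w^n)]}\le\frac1{1-2t}.
\end{equation}
Since $2^{-l}\le(2t)^{-nL_{\max}}t^l$ for $l\le nL_{\max}$, it follows that
$\|K(w^n)\|\le s(2t)^{-nL_{\max}}/(1-2t)$. Hence
$\rho_{\mathrm{JSR}}(\calK)\le(2t)^{-L_{\max}}$, which tends to 1 as
$t\uparrow1/2$.

Next, apply (\ref{sipowers}) to the SI string made of $m$ copies of $w^n$. This
gives $([K_t(w^n)]_{zz})^m\le1/(1-2t)$ for all $m$, and so $[K(w^n)]_{zz}\le1$ for
every $w^n$, as before. In the irreducible case, let $\tilde w^k$, with
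$0\le k\le s-1$, be the SI string along a shortest path from $z'$ to $z$, the empty
product being the identity matrix. Then
\[
[K(w^n)]_{zz'}\,2^{-(s-1)L_{\max}}
\le[K(w^n)]_{zz'}\,[K(\tilde w^k)]_{z'z}
\le[K(w^n\tilde w^k)]_{zz}\le1.\qedhere
\]
\end{proof}

\end{document}
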